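# How Many Components Does Variance Reduction with Mixtures Need? The Case of $K$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Online variance reduction with mixtures learns the best combination of $k$ fixed sampling distributions. We determine how close this combination can come to the best unrestricted distribution for $K$-means, when the components are designed optimally for the dataset. With $K+1$ components the second moment is within a factor $3$ of optimal, and with $O(K/\varepsilon)$ components within $4/3+\varepsilon$. Reaching $1+\varepsilon$ takes $K^{\tilde\Theta(1/\varepsilon)}$ components for every $K\ge2$. The upper bounds hold for every optimization trajectory, independently of the size and dimension of the dataset. The lower bounds hold for arbitrary overlapping components, even if their weights are chosen after seeing the centers.

## 1 Introduction

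Stochastic solvers for empirical risk minimization estimate gradients from sampled points, and a good sampling distribution lowers the variance of these estimates. Learning an arbitrary distribution over $n$ points is slow. Borsos et al. (2019) therefore fix $k$ distributions in advance and learn only their mixture weights. Their algorithm, VRM, has sublinear regret against the best mixture in hindsight.

**Why study the components?** A better regret bound brings a learner closer to the best mixture. It cannot reduce the gap between that mixture and the best distribution. Borsos et al. leave the design of good components open, and use a heuristic design in their $K$-means experiment.

We ask how small this gap can be made for $K$-means. Let $R_K(k)$ be the best ratio of second moments that $k$ components can guarantee. Our contributions are the following.

- We show that $R_K(k)=\Theta(K/k)$ for $k\le K$ and that $R_K(mK+1)\le\frac43(1+\frac1{2m})^2$. In general metric spaces, no number of components beats $4/3$.
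- For Euclidean data, every $K\ge2$ and $k=K^\alpha$ with $\alpha\ge2$, we prove
$$\Omega\Big(\frac1{\alpha\log^{7/2}\alpha}\Big)\le R_K(k)-1\le O\Big(\frac1\alpha\Big).$$
- We show that some logarithmic factor is needed in the lower bound. For fixed $K\ge2$,
$$\Omega\Big(\frac1{\log k\,(\log\log k)^{3/2}}\Big)\le R_K(k)-1\le O_K\Big(\frac1{\log k\,\log\log k}\Big).$$

**Related Work:** Borsos et al. (2018) compete with all distributions, with regret $\tilde O(n^{1/3}T^{2/3})$. He and Owen (2014) optimize the weights of given components, and Zhao and Zhang (2014) sample from clusters. None of these works bounds the approximation error studied here.

The closest earlier guarantee comes from sensitivity sampling (Langberg and Schulman, 2010), which implies $R_K(1)=O(K)$. We know of no earlier bounds that improve with $k$. Our constructions borrow their triangle-inequality envelope, the rings of Chen (2009), the idea of adding centers until the cost stabilizes (Feldman et al., 2013), the energy increment of Frieze and Kannan (1999), and deconvolution kernels (Stefanski and Carroll, 1990).

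Our lower bounds concern approximate nonnegative factorizations of nearly constant matrices, as do those of Braverman and Moitra (2013). They use the fact that a distribution of bounded density looks smooth in most directions. This principle appears in work on gap-Hamming (Chakrabarti and Regev, 2012), and in Fourier form in Rao and Yehudayoff (2022).

## 2 Problem Setup

Let $x_1,\dots,x_n\in\mathbb R^d$ be the dataset. We write $\mathbb E$ for the average over the data and $\mathsf E$ for expectation over other randomness. A sampling distribution is identified with its density $q$ relative to the uniform distribution, so $\mathbb Eq=1$.

A *trajectory* is a sequence $C_1,\dots,C_T$ of nonempty sets of at most $K$ centers. Up to a factor $2$, the gradient norm of the $K$-means loss in round $t$ is $\ell_t(x)=\operatorname{dist}(x,C_t)$. The average second moment of the importance-weighted gradient is then
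$$V(q)=\mathbb E\frac{\ell^2}{q},\qquad\text{where }\ \ell=\Big(\frac1T\sum_t\ell_t^2\Big)^{1/2}$$
and $0/0=0$. This is the cost used by Borsos et al. (2019), averaged over rounds. By Cauchy–Schwarz, its minimum over all densities is $(\mathbb E\ell)^2$. We define
$$R_K(k)=\sup_{\text{datasets}}\ \inf_{p_1,\dots,p_k}\ \sup_{\text{trajectories}}\ \min_{w\in\Delta_k}\frac{V(w^\top p)}{(\mathbb E\ell)^2}.$$
Here $n$, $d$ and $T$ are unrestricted, and trajectories with $\mathbb E\ell=0$ are omitted. The ratio is nonincreasing in $k$ and nondecreasing in $K$.

It is convenient to use unnormalized nonnegative components. If $q$ lies in their cone, then $q/\mathbb Eq$ is a mixture of the normalized components, and
$$V(q/\mathbb Eq)=\mathbb E[\ell^2/q]\,\mathbb Eq\le\Big(\tfrac12\mathbb E[\ell^2/q+q]\Big)^2.\tag{1}$$
Logarithms are natural. Implicit constants are absolute unless stated otherwise.

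## 3 Small Mixture Setting

The components of Borsos et al. (2019) are proportional to the distance from a reference point, with uniform smoothing. This design can be arbitrarily far from optimal. Take $(n-1)/2$ copies of each of $e_1,e_2$ and one copy of $e_3$. Every reference point $z$ satisfies $|e_3-z|\le2(|e_1-z|+|e_2-z|)$, so every such component samples $e_3$ with probability at most $4/(n-1)$. At the centers $\{e_1,e_2\}$, every mixture has ratio at least $(n-1)/4$.

We instead build components from a set of anchors that $K$ further centers cannot improve by much.

**Lemma 1.** *For each integer $m\ge1$ there is a set $B$ of at most $mK$ anchors with the following property. Let $b(x)$ be the nearest anchor and $r(x)=\operatorname{dist}(x,B)$. For any trajectory, put $D(x)=\ell(b(x))$ and $\xi=\frac1T\sum_t(r-\ell_t)_+$. Then*
$$|\ell-D|\le r,\qquad \ell\ge r-\xi,\qquad \mathbb Er\le\mathbb E\ell,\qquad \mathbb E\xi\le\mathbb E\ell/m.$$

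*Proof.* Let $B_1$ minimize $\mathbb E\operatorname{dist}(x,B_1)$ among sets of at most $K$ centers, and call the minimum OPT. Obtain $B_{i+1}$ by adding the best $K$ centers to $B_i$. The successive savings sum to at most OPT, so for some $i\le m$ the saving is at most $\mathrm{OPT}/m$. Take $B=B_i$.

Adding $C_t$ to $B$ saves $\mathbb E(r-\ell_t)_+$. Hence $\mathbb E\xi\le\mathrm{OPT}/m$, and clearly $\mathbb Er\le\mathrm{OPT}$. Since $\ell\ge\frac1T\sum_t\ell_t$, we have $\mathbb E\ell\ge\mathrm{OPT}$ and $\ell\ge r-\xi$. Finally, $\ell$ is $1$-Lipschitz. ∎

**Theorem 2.** *For all $K,k,m\ge1$,*
$$R_K(mK+1)\le\frac43\Big(1+\frac1{2m}\Big)^2,\qquad \frac{K+1}k\le R_K(k)\le3\Big\lceil\frac{K+1}k\Big\rceil.$$
*The same bounds hold if data and centers lie in an arbitrary finite metric space. Over such spaces, the ratio is at least $4/3$ for every $K$ and $k$.*

*Proof.* Use $r$ and the indicators of the Voronoi cells of $B$ as components. Their cone contains $q=D+r$. Lemma 1 gives $\ell\le q$ and
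$$3\ell\ge(D-r)+2(r-\xi)=q-2\xi.$$
Thus $(q-\ell)(q-3\ell)\le2\xi q$, that is, $3\ell^2/q+q\le4\ell+2\xi$. Averaging and applying AM–GM yields
$$2\sqrt{3\,\mathbb E[\ell^2/q]\,\mathbb Eq}\le(4+2/m)\,\mathbb E\ell,$$
which is the first bound.

For $m=1$ we have $K+1$ components and ratio $3$. Divide these densities into at most $k$ groups of size at most $\lceil(K+1)/k\rceil$, and replace each group by its average. This multiplies the ratio by at most the group size.

For the lower bound, take $K+1$ distinct points. One of them has probability at most $k/(K+1)$ under every component. Place the centers on the other $K$ points. The lower bound of $4/3$ is proved in Appendix A. ∎

## 4 The Large Mixture Setting

In Euclidean space the ratio can approach $1$. We first reduce to data on a sphere. For a unit vector $u$ and a trajectory, define
$$\psi_t(u)=\max\{1,\operatorname{dist}(u,C_t)\},\qquad\psi=\Big(\frac1T\sum_t\psi_t^2\Big)^{1/2}.$$

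**Lemma 3.** *Suppose that every dataset of unit vectors admits $M$ nonnegative functions whose cone contains, for each trajectory, some $q$ with $\mathbb E[(\psi-q)^2/q]\le1/m$. Then every dataset admits $O(m^3KM)$ components with ratio at most $(1+9/m)^2$.*

*Proof sketch.* We cut each cell of Lemma 1 into thin shells and apply the hypothesis in each. Points very near or very far from their anchor use the envelope $D+r$. The full proof is in Appendix B. ∎

Let $\mathcal F_K$ be the class of maxima of at most $K$ affine $1$-Lipschitz functions. For each $t$ there is $f_t\in\mathcal F_K$, depending only on the projection onto the span of $C_t$, such that all unit vectors satisfy
$$|\psi_t(u)-\psi_t(u')|\le4|f_t(u)-f_t(u')|.\tag{2}$$
To see this, let $a=\min_{z\in C_t}|z|$. Discard the centers of norm above $a+2$, which are never nearest. Then
$$\operatorname{dist}(u,C_t)^2=\min_z\big(1+|z|^2-2\langle z,u\rangle\big)=-2(a+2)f_t(u)$$
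for some $f_t\in\mathcal F_K$. Also $\psi_t\ge\max\{1,a-1\}\ge(a+2)/4$. Dividing $|\psi_t(u)^2-\psi_t(u')^2|$ by $\psi_t(u)+\psi_t(u')$ gives (2).

**Lemma 4.** *For $0<\delta\le1$, every dataset of unit vectors has a partition into $(2K)^{O(1/\delta)}$ parts such that $\mathbb E\operatorname{Var}(f\mid\text{part})\le\delta$ for all $f\in\mathcal F_K$.*

*Proof.* Start with one part. Suppose that some $f$ has average conditional variance above $\delta/2$. In each part $A$, put $\sigma_A^2=\operatorname{Var}(f\mid A)$. Let $I$ be the integer nearest to $(f-\mathbb E[f\mid A])/\sigma_A$, with $I=0$ if $\sigma_A=0$. Split $A$ according to $I$ and the maximizing affine piece of $f$.

Each new part $A'$ has $\operatorname{Var}(f\mid A')\le\sigma_A^2/4$. It lies in a convex region where $f$ is affine, so its mean $\bar u_{A'}$ satisfies $f(\bar u_{A'})=\mathbb E[f\mid A']$. Consequently,
$$\tfrac34\sigma_A^2\le\operatorname{Var}\big(f(\bar u_{A'})\mid A\big)\le\mathbb E\big[|\bar u_{A'}-\bar u_A|^2\mid A\big].$$
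The energy $\mathbb E|\bar u_{\rm part}|^2$ is at most $1$ and grows by at least $3\delta/8$. The process therefore stops within $3/\delta$ rounds.

To count the parts, track $S=\sum_A\sqrt{\mathbb P(A)}$. Since $\mathbb E[I^2\mid A]\le9/4$, Cauchy–Schwarz gives
$$\sum_{A'\subset A}\sqrt{\mathbb P(A'\mid A)}\le\Big(\mathbb E[1+I^2\mid A]\cdot K\sum_{i\in\mathbb Z}\frac1{1+i^2}\Big)^{1/2}\le\sqrt{11K}.$$
So at the end $S^2\le(11K)^{3/\delta}$. The parts with $\sqrt{\mathbb P(A)}\le\delta/(2S)$ have total mass at most $\delta/2$. Merge them into one part, on which every $f$ has variance at most $1$. At most $2S^2/\delta$ other parts remain. ∎

For fixed $K$, overlapping components of the form $e^{\langle y,u\rangle}$ give a better bound.

**Lemma 5.** *Fix $K$. For large integers $\tau$, the hypothesis of Lemma 3 holds with $M=\tau^{O_K(1)}e^{3\tau}$ and some $m=\Theta_K(\tau\log\tau)$.*

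*Proof sketch.* Random exponential components can reproduce a nonnegative function after Gaussian smoothing at scale $\tau^{-1/2}$. Because $\psi\ge1$, we can partly undo this smoothing while keeping the weights nonnegative. The full proof is in Appendix B. ∎

**Theorem 6.** *If $K\ge2$ and $\alpha=\log k/\log K\ge2$, then $R_K(k)\le1+O(1/\alpha)$. For fixed $K$ and large $k$, moreover, $R_K(k)\le1+O_K\big(1/(\log k\log\log k)\big)$.*

*Proof.* Apply Lemma 4 with $\delta=1/(16m)$ and take $q=\mathbb E[\psi\mid\text{part}]\ge1$. We have $(\psi(u)-\psi(u'))^2\le\frac1T\sum_t(\psi_t(u)-\psi_t(u'))^2$. Together with (2), this gives $\mathbb E[(\psi-q)^2/q]\le16\delta$.

Lemma 3 now yields ratio $1+O(1/m)$ with at most $K^{C_0m}$ components, for an absolute constant $C_0$. If $\alpha\ge C_0$, take $m=\lfloor\alpha/C_0\rfloor$. Otherwise use $R_K(k)\le3$. For the second claim, use Lemma 5 with $\tau=\lfloor\frac14\log k\rfloor$. ∎

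## 5 Lower Bounds

The function $\ell$ has a kink where the nearest center changes, so it correlates with oscillating test functions. We will find one such test function that is almost uncorrelated with all the components. Both of our examples use a single set of centers.

Given densities $p_1,\dots,p_k$, let $G=\{\max_jp_j\le k^2\}$.

**Lemma 7.** *Let $\ell^*=\ell/\mathbb E\ell$ satisfy $\mathbb E(\ell^*)^2\le4$, and let $|\chi|\le1$. If a mixture $q$ has $V(q)=(1+\Delta^2)(\mathbb E\ell)^2$ with $\Delta\ge0$, then*
$$\Delta\sqrt{\mathbb E[\ell^*\chi^2]+\Delta}\ \ge\ |\mathbb E[\ell^*\chi]|-\max_j|\mathbb E[p_j\mathbf 1_G\chi]|-\frac2{\sqrt k}.$$
*This holds on any probability space.*

*Proof.* We have $\Delta^2=\mathbb E[(\ell^*-q)^2/q]$. Cauchy–Schwarz gives $\mathbb E|\ell^*-q|\le\Delta$ and
$$|\mathbb E[(\ell^*-q)\mathbf 1_G\chi]|\le\Delta\sqrt{\mathbb E[q\chi^2]}\le\Delta\sqrt{\mathbb E[\ell^*\chi^2]+\Delta}.$$
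By Markov's inequality $\mathbb P(G^c)\le1/k$, so $\mathbb E[\ell^*\mathbf 1_{G^c}]\le2/\sqrt k$. The triangle inequality completes the proof. ∎

### 5.1 Two centers on Gaussian data

We use the sharp Hausdorff–Young inequality (Beckner, 1975). For $\nu\ge2$, $\nu'=\nu/(\nu-1)$ and $\tilde f(\zeta)=\int_{\mathbb R^d}f(x)e^{2\pi i\langle\zeta,x\rangle}dx$, it states that
$$\|\tilde f\|_\nu\le\big(\nu'^{\,1/\nu'}\nu^{-1/\nu}\big)^{d/2}\|f\|_{\nu'}.$$
If $\|f\|_1\le1$, then $\|f\|_{\nu'}^\nu\le\|f\|_\infty$. Since $\nu'^{\,\nu-1}\le e$, the transform $\hat f(\zeta)=\tilde f(\zeta/2\pi)$ satisfies
$$\int|\hat f|^\nu\le(2\pi)^d(e/\nu)^{d/2}\|f\|_\infty.\tag{3}$$
Bobkov and Chistyakov (2014) use a bound of this kind for densities of sums.

**Lemma 8.** *For large $k$, $R_2(k)-1=\Omega\big(1/(\log k\,(\log\log k)^{3/2})\big)$.*

*Proof.* **Data.** Let $d=\lceil4\log k\rceil$ and $x\sim N(0,I_d)$, with density $\varphi_d$. Divide each coordinate axis into intervals of equal probability, and let $\tilde x$ be the conditional mean of $x$ in its box. Use enough intervals that $\mathbb E|x-\tilde x|^2\le1/d$. The values of $\tilde x$ form the dataset. Fix any $k$ components, and regard them as functions of $x$.

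**Test function.** Put $\lambda=4e^3\log d$ and $\nu=d/(4\log d)$. Draw $\zeta\sim N(0,\frac\lambda dI_d)$ and set
$$\chi(x)=\int_1^2\cos(\theta\langle\zeta,x\rangle)\,d\theta.$$
The function $f_j=p_j\mathbf 1_G\varphi_d$ has $\|f_j\|_1\le1$ and $\|f_j\|_\infty\le k^2(2\pi)^{-d/2}$. For $\theta\ge1$, the density of $\theta\zeta$ is at most $(2\pi\lambda/d)^{-d/2}$. Jensen's inequality and (3) give
$$\mathsf E\sum_j|\mathbb E[p_j\mathbf 1_G\chi]|^\nu\le k^3\Big(\frac{ed}{\nu\lambda}\Big)^{d/2}=k^3e^{-d}\le d^{-\nu}.$$
So with probability at least $1/2$, all the correlations $|\mathbb E[p_j\mathbf 1_G\chi]|$ are at most $2/d$. Also $|\zeta|^2\in[\lambda/2,2\lambda]$ with probability tending to $1$. Fix $\zeta=\omega v$ with both properties, where $|v|=1$ and $\omega>0$.

**Centers.** Use the centers $\pm\sqrt d\,v$. The variables $u=\langle v,x\rangle$ and $\rho=|x-uv|$ are independent, and
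$$\ell(x)=\sqrt{\rho^2+(\sqrt d-|u|)^2}.$$
As a function of $|u|$, this has second derivative in $[0,1/\rho]$, and $\mathbb E[1/\rho]=O(d^{-1/2})$. Hence
$$\mathbb E[\ell\mid u]=a-b|u|+O(u^2/\sqrt d),$$
where $a=\mathbb E\sqrt{\rho^2+d}\in[\sqrt d,\sqrt{2d}]$ and $b=\mathbb E\sqrt{d/(\rho^2+d)}\in[1/\sqrt2,1]$.

For $y\in[\omega,2\omega]$ we have $\mathbb E\cos(yu)=e^{-y^2/2}\le1/d$. Integrating by parts three times on $[0,\infty)$ gives
$$\mathbb E[|u|\cos(yu)]=-\sqrt{2/\pi}\,y^{-2}+O(y^{-3}).$$
It follows that $\mathbb E[\ell^*\chi]=\Omega(\omega^{-2}d^{-1/2})$.

Since $|\chi|\le\min\{1,2/(\omega|u|)\}$ and $\mathbb E[\ell\mid u]\le a+|u|$, we also have $\mathbb E[\ell^*\chi^2]=O(1/\omega)$. Moreover $\mathbb E\ell^2\le2d$ and $\mathbb E\ell\ge\sqrt d-1$. Replacing $\ell(x)$ by $\ell(\tilde x)$ changes it by at most $d^{-1/2}$ in $L^2$. This preserves both correlation estimates and the hypothesis of Lemma 7.

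That lemma shows that every mixture has either $\Delta\ge1/\omega$ or $\Delta=\Omega(\omega^{-3/2}d^{-1/2})$. In both cases $\Delta^2=\Omega(1/(d\log^{3/2}d))$. ∎

### 5.2 Many centers on sparse data

To gain the factor $\log K$, we use data whose features take many values.

**Lemma 9.** *Let $s$ be a large integer and $N\ge s^4$ an integer. If $K\ge N^{12\log s}$ and $k\le N^{s/32}$, then $R_K(k)-1=\Omega(1/(s\log^2s))$.*

*Proof.* **Data.** By monotonicity, take $k=\lfloor N^{s/32}\rfloor$. The dataset consists of all $s\times N$ binary matrices with exactly one $1$ in each row. We identify a binary matrix with its support. Fix any $k$ components.

**Test function.** Put $\lambda=\log s$. Form a set $S\subset[s]\times[N]$ by including each position independently with probability $\lambda/s$. Let
$$u(x)=|x\cap S|,\qquad\chi=(-1)^u,\qquad\gamma=1-2\lambda/s\ge\tfrac12.$$
Let $\nu$ be the largest even integer not exceeding $\sqrt N$. Let $f$ be one of the functions $p_j\mathbf 1_G$ or the constant $1$, so that $0\le f\le k^2$ and $\mathbb Ef\le1$. For independent data points $x^1,\dots,x^\nu$,
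$$\mathsf E\,(\mathbb E[f\chi])^\nu=\mathbb E\Big[\gamma^{|x^1\oplus\dots\oplus x^\nu|}\prod_if(x^i)\Big],\tag{4}$$
where $\oplus$ denotes symmetric difference.

Suppose $z$ has at most $\nu$ ones per row. Then $|z\oplus x|=|z|+s-2|z\cap x|$, and a union bound over sets of rows gives $\mathbb P(|z\cap x|\ge s/4)\le2^sN^{-s/8}$. Therefore
$$\mathbb E\big[f(x)\gamma^{s-2|z\cap x|}\big]\le\gamma^{s/2}+k^24^sN^{-s/8}\le\frac2s.$$
Integrating out one point at a time bounds (4) by $(2/s)^\nu$. Thus $|\mathbb E[f\chi]|>4/s$ has probability at most $2^{-\nu}$. Since $N\ge s^4$, we have $(k+1)2^{-\nu}\le1/4$.

Also $\mathbb Eu=|S|/N$ exceeds $4\lambda$ with probability at most $1/4$. We can therefore fix $S$ such that
$$|\mathbb E\chi|\le4/s,\qquad\max_j|\mathbb E[p_j\mathbf 1_G\chi]|\le4/s,\qquad\mathbb Eu\le4\lambda.$$

Over the dataset, $u$ is a sum of independent Bernoulli variables, so its variance is at most $4\lambda$. By Chebyshev's inequality, some integer $v_0\le8\lambda$ has $\mathbb P(u=v_0)\ge1/(12\sqrt\lambda)$. Consequently, some $v\in\{v_0,v_0+1\}$ satisfies
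$$|\mathbb E[\chi\mathbf 1_{u\ge v}]|\ge\frac1{24\sqrt\lambda}.$$
Because $|\mathbb E\chi|\le4/s$, we have $1\le v\le9\lambda$.

**Centers.** Put $\beta=\sqrt{s/v}$. For every $v$-element set $J\subset S$, take the center $\beta\mathbf 1_J$. Its squared distance to $x$ is $2s-2\beta|x\cap J|$. Add one center along a new coordinate axis, with squared norm $s-2\beta(v-1)\ge0$. There are at most $1+(sN)^{9\lambda}\le K$ centers, and
$$\ell^2=2s-2\beta(v-1)-2\beta\mathbf 1_{u\ge v}\in[s,2s].$$
Thus $\ell=a-b\mathbf 1_{u\ge v}$ for positive constants with $b/a\ge\beta/(2s)\ge1/(6\sqrt{s\lambda})$. It follows that
$$|\mathbb E[\ell^*\chi]|\ge\frac1{144\lambda\sqrt s}-\frac4s.$$
Lemma 7 gives $\Delta=\Omega(1/(\lambda\sqrt s))$ for every mixture. ∎

Together, the two examples cover every $K\ge2$.

**Theorem 10.** *If $K\ge2$ and $\alpha=\log k/\log K\ge2$, then*
$$R_K(k)-1=\Omega\Big(\frac1{\alpha\log^{7/2}\alpha}\Big).$$

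*Proof.* By monotonicity in $k$, we may assume that $\alpha$ exceeds a large absolute constant. Put $s=\lceil2000\alpha\log\alpha\rceil$ and $N=\lfloor K^{1/(12\log s)}\rfloor$.

If $N\ge s^4$, then $N^{s/32}\ge K^{s/(768\log s)}\ge k$, and Lemma 9 gives $\Omega(1/(\alpha\log^3\alpha))$. Otherwise $\log K<48\log^2s$, so $\log k=O(\alpha\log^2\alpha)$. In this case, apply Lemma 8 and $R_K(k)\ge R_2(k)$. ∎

By Theorems 6 and 10, the least $k$ with $R_K(k)\le1+\varepsilon$ is $K^{\tilde\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. The hidden factors are powers of $\log(1/\varepsilon)$ and do not depend on $K$.

## 6 Consequences for VRM

Our lower bounds use the same centers in every round. They therefore apply to every rule for choosing mixture weights, including one that knows all the losses in advance.

The upper bounds combine with Theorem 5 of Borsos et al. (2019). It states that if $\ell_t^2\le L$ and all component densities are at most $c$, then VRM, with the uniform component appended, has expected regret $\tilde O(k^{3/8}c^{1/5}LT^{4/5})$.

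**Corollary 11.** *Take $k$ components from Theorem 2 or 6 with ratio $R\le3$, and assume $\ell_t^2\le L$. After truncation of the components, the distributions $q_t$ played by VRM satisfy*
$$\mathsf E\sum_t\mathbb E\frac{\ell_t^2}{q_t}\le R\cdot\mathsf E\min_q\sum_t\mathbb E\frac{\ell_t^2}q+\tilde O(kLT^{6/7}),$$
*where the minimum is over all sampling distributions. The bound does not depend on $n$ or $d$.*

*Proof.* Replace $p_j$ by $p_j'=\min(p_j,M)+1-\mathbb E\min(p_j,M)\le M+1$. For any mixture $q=w^\top p$, we have $\sum_j(w_j+M^{-1/2})p_j'\ge\min(q,\sqrt M)$. So some new mixture costs at most $(1+k/\sqrt M)(V(q)+L/\sqrt M)$. The best $q$ has $V(q)\le3L$, so truncation loses $O(kL/\sqrt M)$ per round. Take $M=T^{2/7}$ and add the regret of VRM. ∎

## 7 Conclusion

For $K$-means, about one component per cluster brings mixture sampling within a small constant factor of the best distribution. No design with a fixed polynomial number of components in $K$ makes the remaining gap vanish. Even for two centers, reducing it to $\varepsilon$ takes $\exp(\tilde\Theta(1/\varepsilon))$ components.

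We have not determined the exact logarithmic factors. Our upper bounds count components and do not address the time needed to find them.

## A Small Mixture Setting Proofs

*Proof of the $4/3$ lower bound in Theorem 2.* Use the $\ell_\infty$ metric, the data $2e_1,\dots,2e_n$, and a single center $z\in\{\pm1\}^n$. Then $\ell(2e_i)$ is $1$ if $z_i=1$ and $3$ otherwise. Fix any $k$ components, and let each $z_i$ equal $-1$ independently with probability $1/4$.

Let $H=\{\max_jp_j\le\sqrt n\}$, so that $\mathbb P(H^c)\le k/\sqrt n$. Since $1/q\ge2-q$, every mixture satisfies
$$V(q)\ge2\,\mathbb E[\ell^2\mathbf 1_H]-\max_j\mathbb E[p_j\ell^2\mathbf 1_H].$$
Over the choice of $z$, each term in the maximum has mean at most $3$ and variance $O(n^{-1/2})$. As $n\to\infty$ with $k$ fixed, $\mathbb E[\ell^2\mathbf 1_H]\to3$ and $\mathbb E\ell\to3/2$ in probability, uniformly over the components. So for some $z$, every mixture has ratio at least $4/3-o(1)$. ∎

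## B Large Mixture Setting Proofs

*Proof of Lemma 3.* Put $\epsilon=1/m$ and take the anchors of Lemma 1. In each Voronoi cell, let $\bar r$ be the mean of $r$. Call a point *near* if $r\le\epsilon\bar r$ and *far* if $r>\bar r/\epsilon$. We construct a function $Q$ in the cone of the components and bound $\Phi=\frac12(\ell^2/Q+Q)$.

**Near and far points.** On these points set $Q=D+r$. This needs at most $mK+1$ components, and $\ell\le Q$ gives $\Phi\le Q$. At near points, $Q\le\ell+2\epsilon\bar r$. At far points, $Q\le\ell+\xi+D$.

Far points make up at most an $\epsilon$ fraction of each cell, and $D$ is constant on cells. Hence $\mathbb E[D\mathbf 1_{\rm far}]\le\epsilon\,\mathbb ED\le2\epsilon\,\mathbb E\ell$. Near and far points therefore contribute at most $4\epsilon\,\mathbb E\ell$ to $\mathbb E[\Phi-\ell-\xi]$.

**Shells.** Divide the rest of each cell into $O(m^2)$ shells of the form $\rho\le r<(1+\epsilon)\rho$. In a shell with anchor $b$, apply the hypothesis to the unit vectors $u=(x-b)/r$ and the centers $(C_t-b)/\rho$. Add the indicator of the shell as a component, and set $Q=\rho(q+\epsilon)$.

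Since $|x-(b+\rho u)|\le\epsilon\rho$, we have $\ell\le\rho(\psi+\epsilon)$. It follows that
$$\Phi\le\rho(\psi+\epsilon)+\frac{\rho(\psi-q)^2}{2q}.$$
Let $\ell'$ be the root mean square of $\max(r,\ell_t)$ over $t$. Then $\rho\psi\le\ell'+\epsilon r$. Also $\ell'^2-\ell^2\le2r\xi$ and $\ell'\ge r$, so $\ell'\le\ell+2\xi$. The shells therefore contribute at most $3\epsilon\,\mathbb Er$ to $\mathbb E[\Phi-\ell-2\xi]$.

Adding the two bounds and using Lemma 1 gives $\mathbb E\Phi\le(1+9\epsilon)\mathbb E\ell$. Now apply (1). ∎

*Proof of Lemma 5.* Constants in this proof may depend on $K$. By (2) and Lipschitz extension, each $\psi_t$ extends to a $4$-Lipschitz function on $\mathbb R^d$ that is at least $1$ and depends only on the projection onto the span of $C_t$. This also extends $\psi$.

Include the constant function as a component. If $\psi(0)>\tau^2$, the choice $q=\psi(0)$ has error $O(\tau^{-2})$. Assume from now on that $\psi(0)\le\tau^2$.

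**Nonnegative weights.** Put $\sigma=\tau^{-1/2}$ and $A^2=\frac12\log\tau$. On the span of $C_t$, take a real even Schwartz function $\kappa$ of integral $1$, with $\hat\kappa$ supported in the unit ball. We use one fixed $\kappa$ for each dimension. Define $h$ by
$$\hat h(\zeta)=\hat\kappa(\sigma\zeta/A)\,e^{\sigma^2|\zeta|^2/2}.$$
The function $\hat h(\zeta/\sigma)$ is supported in the ball of radius $A$, and its derivatives of order at most $K+2$ are bounded by $A^{O(1)}e^{A^2/2}$. Fourier inversion and integration by parts give
$$\int|z|\,|h(z)|\,dz\le\sigma A^{O(1)}e^{A^2/2}=o(1).$$
Since $\int h=1$, the convolution $W_t=\psi_t*h$ satisfies $0\le W_t\le2\psi_t$ for large $\tau$. Smoothing $h$ by a Gaussian of scale $\sigma$ gives $\kappa$ at scale $\sigma/A$. So for a standard Gaussian vector $Z$,
$$|\mathsf E\,W_t(u+\sigma Z)-\psi_t(u)|=O(\sigma/A).$$

To combine the rounds, define
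$$W(y,y')=\frac1T\sum_tW_t(y)\frac{\psi_t(y')}{\psi(y')}\in[0,2\psi(y)],\qquad\bar W(u)=\mathsf E\,W(u+\sigma Z,u+\sigma Z'),$$
where $Z'$ is an independent copy of $Z$. Nonzero vectors satisfy $0\le|a|-\langle a,b/|b|\rangle\le2|a-b|^2/|a|$. Apply this to $a=(\psi_t(u))_t$ and $b=(\psi_t(u+\sigma Z'))_t$ in the root mean square norm. Here $|a|\ge1$ and $\mathsf E|a-b|^2\le16K\sigma^2$. We obtain $|\bar W-\psi|=O(\sigma/A)$ everywhere.

**Finitely many components.** A *block* consists of $M_0=\lceil e^{3\tau}\rceil$ components
$$g_j(u)=\exp\big(\tau\langle Y_j+Y_j',u\rangle-\tau\big),$$
where all $Y_j,Y_j'\sim N(0,\sigma^2I)$ are independent. For a unit vector $u$, a Gaussian change of measure shows that $W(Y_j,Y_j')g_j(u)$ has mean $\bar W(u)$. Its second moment is at most
$$4e^{2\tau}\,\mathsf E\,\psi(2u+\sigma Z)^2=O(\tau^4e^{2\tau}).$$
So for each fixed trajectory, with probability at least $1/2$, the function $q_0=M_0^{-1}\sum_jW(Y_j,Y_j')g_j$ is within $\tau^{-3}$ of $\bar W$ in $L^2$ of the dataset.

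**All trajectories.** The functions $\psi$ with $\psi(0)\le\tau^2$ have an $L^2$ net of radius $\tau^{-3}$ and size $\exp(\tau^{O(1)})$. To verify this, put $\eta=\tau^{-8}$. Each $\psi_t/\psi_t(0)$ has the form $F(Pu)$, where $P$ is a $K\times d$ matrix of norm at most $1$, and $F$ is $4$-Lipschitz with $F(0)=1$. Projecting $u$ onto the top $\eta^{-2}$ eigenvectors of $\mathbb Euu^\top$ changes this function by $O(\eta)$ in $L^2$. After this projection, rounding $P$ and $F$ to accuracy $\eta$ leaves $\exp(\eta^{-O(1)})$ possibilities.

The function $\psi^2/\psi(0)^2$ is a convex combination of squares of such functions, each bounded by $25$. By random sampling, it is within $O(\eta)$ in $L^2$ of an average of $\eta^{-2}$ of them. Rounding $\psi(0)$ and using $|\psi-\psi'|\le|\psi^2-\psi'^2|$ gives the net, whose elements we choose from the class itself.

By a union bound, some choice of $\tau^{O(1)}$ blocks serves every element of the net. For an arbitrary $\psi$, take the function $q_0$ of a nearest net element and put $q=q_0+\tau^{-2}$. Then
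$$\psi-q=e_1+e_2,\qquad\|e_1\|_\infty=O(\sigma/A),\qquad\|e_2\|_2\le2\tau^{-3}.$$
Where $|e_2|\le1/4$, we have $q\ge1/2$. Elsewhere $|\psi-q|\le2|e_2|$ and $q\ge\tau^{-2}$. Hence
$$\mathbb E\frac{(\psi-q)^2}q=O\Big(\frac{\sigma^2}{A^2}+\tau^{-4}\Big)=O\Big(\frac1{\tau\log\tau}\Big).\qquad∎$$
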